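# An Inverse-Ackermann Impossibility Theorem for Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Kleinberg proved that a scale-invariant, consistent clustering function cannot produce every partition of its input. We show that the obstruction remains when any fixed number of points are exempted from this last requirement, and we determine to within one how many exemptions remove it. To produce every partition of $n$ points, such a function needs at least $\alpha(n)-1$ further points, and $\alpha(n)$ are enough, where $\alpha$ is an inverse Ackermann function. Nearly the same bound holds when rescaling need preserve the clustering only on a fraction $a$ of the points, and consistency only on a fraction $b$, provided that $a+b>1$. When $a+b<1$ the obstruction disappears.

## 1 Introduction

An axiomatic study of clustering asks what can be said about all methods that turn pairwise distances into a partition. The best-known answer is Kleinberg's theorem [9] that three requirements conflict. The output should not depend on the unit of length (*scale-invariance*), should survive when its clusters are tightened and moved apart (*consistency*), and should range over all partitions (*richness*).

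The theorem does not say how narrowly the requirements miss one another. Suppose we have $n$ data points, and we supply the method with $m$ more points whose placement is of no interest to us. We ask only that every partition of the data points should appear in some output. Kleinberg's theorem is the case $m=0$. His argument rests on finding two outputs of which one refines the other, and a method could try to place the extra points so that this never happens. Can a fixed number of extra points achieve this for data sets of every size?

In this paper we show that they cannot, and that the number required is $\alpha(n)-1$ or $\alpha(n)$, for an explicit inverse Ackermann function $\alpha$. We then weaken the other two requirements as well. For example, with any fixed number of extra points and enough data, no method can guarantee even that 51% of the data keep their clustering under each of the two kinds of transformation. The statement is false with 49%.

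These results can be read in two ways. The conflict is not caused by a few special partitions or by the demand for exact agreement, since it survives a weakening of all three axioms at once. But the cost of escaping it grows extraordinarily slowly. Two extra points suffice for 93 data points, and three suffice beyond a tower of 95 twos. Our constructions use the numbering of the points, as the framework of [9] allows. They are meant to locate the boundary of the impossibility, and are not proposed as practical methods.

**Earlier Work.** The closest result is Kleinberg's characterization [9, Theorems 3.1 and 3.2]: a nonempty collection of partitions is the range of a scale-invariant, consistent function if and only if it is an antichain under refinement. This does not determine on how large a subset an antichain can realize every partition. The impossibility has been extended to refinement-consistency [9], to inner and outer consistency by Ackerman, Ben-David, and Loker [2], and to graphs by Strazzeri and Sánchez-García [13]. None of these extensions exempts points from richness, and we show in Section 5 that those of [2, 9] fail once a single point is exempt. Ackerman and Moore [3] prove an approximate impossibility theorem for a different property, robustness to perturbations.

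Other work avoids the conflict by fixing the number of clusters [14], modifying consistency [6, 10, 13], axiomatizing quality measures [1], or returning a hierarchy [5, 11]. We keep the original inputs and outputs.

Three ideas in our proofs come from elsewhere. Making a family into an antichain by appending check symbols is the principle of Berger codes [4]. Lexicographic countdowns of Ackermannian length are standard in the study of Dickson's Lemma (see [8]). Repeatedly replacing a sunflower [7] by its kernel is familiar from Razborov's circuit lower bounds [12].

## 2 The Impossibility Theorem with Exempt Points

Let $S=T\cup X$, where $T=\{1,\dots,n\}$ consists of *data points* and $X=\{x_1,\dots,x_m\}$ of *exempt points*. A *distance function* $d$ assigns a positive real number to each unordered pair of distinct points of $S$. A *clustering function* $f$ maps distance functions to partitions of $S$, and $\mathrm{Range}(f)$ is its set of outputs. Given a partition $\Gamma$, we call $d'$ a *$\Gamma$-transformation* of $d$ if $d'\le d$ on pairs inside a cluster of $\Gamma$ and $d'\ge d$ on all other pairs. The first two properties are those of [9].

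> SCALE-INVARIANCE. *$f(\lambda d)=f(d)$ for all $d$ and all $\lambda>0$.*

> CONSISTENCY. *$f(d')=f(d)$ whenever $d'$ is an $f(d)$-transformation of $d$.*

Write $\Gamma|_U$ for the partition that $\Gamma$ induces on a subset $U$. The third property is Kleinberg's Richness when $m=0$, and is weaker otherwise.

> $T$-RICHNESS. *Every partition of $T$ equals $f(d)|_T$ for some $d$.*

Let $\mu(n)$ be the least $m$ for which some clustering function has all three properties. To describe its growth, write $E^{(k)}$ for the $k$-fold iterate of a function $E$, and define on the positive integers
$$E_0(t)=t+1,\qquad E_{j+1}(t)=E_j^{(E_j(t)+1)}(t).$$
Each $E_j$ is increasing, and $t<E_j(t)\le E_{j+1}(t)$. We have $E_1(t)=2t+2$ and $E_2(t)=2^{2t+3}(t+2)-2\ge 8\cdot4^t$. Put
$$A(m)=E_m(1),\qquad \alpha(n)=\min\{m: n<A(m)\}.$$
Then $A(0)=2$, $A(1)=4$, $A(2)=94$, and $A(3)$ exceeds a tower of 95 twos. The function $A$ is a version of Ackermann's function.

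**Theorem 2.1** *For every $n\ge1$,*
$$\alpha(n)-1\le\mu(n)\le\alpha(n).$$
*In particular, for every $m$ and every $n\ge A(m+1)$, no clustering function with $m$ exempt points satisfies Scale-Invariance, Consistency, and $T$-Richness. Moreover, $\mu(n)=\alpha(n)$ for all $n\le93$ and for all $n$ of the form $A(k)-1$.*

Next we weaken the other two properties. Two partitions *agree on* $U$ if they induce the same partition of $U$. Let $a,b\in(0,1]$.

> $a$-SCALE-INVARIANCE. *For all $d$ and $\lambda>0$, the partitions $f(\lambda d)$ and $f(d)$ agree on some set of at least $an$ data points.*

> $b$-CONSISTENCY. *Whenever $d'$ is an $f(d)$-transformation of $d$, the partitions $f(d')$ and $f(d)$ agree on some set of at least $bn$ data points.*

The sets may depend on $d$, $\lambda$, and $d'$. Let $\mu_{a,b}(n)$ be the least $m$ for which these two properties are compatible with $T$-Richness.

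**Theorem 2.2** *Fix $a,b\in(0,1]$, and let $n$ be sufficiently large.*

*(i) If $a+b>1$, then $\alpha(n)-2\le\mu_{a,b}(n)\le\alpha(n)$.*

*(ii) If $a+b<1$, then $\mu_{a,b}(n)=0$.*

We prove the lower bounds in Section 3, from a general statement about partitions, and the upper bounds in Section 4. Part (ii) can be settled now.

*Proof of Theorem 2.2(ii).* Split $T$ into $T_1$ and $T_2$, with $|T_1|\ge\max(an,3)$ and $|T_2|\ge\max(bn,2)$. By [9, Theorem 2.2], there is a scale-invariant, rich function $f_1$ on any set of at least three points, and a consistent, rich function $f_2$ on any set of at least two. Fix $i\in T_1$ and $j\in T_2$. Given $d$, list in a fixed order the partitions of $T$ that induce $f_1(d|_{T_1})$ on $T_1$ and $f_2(d|_{T_2})$ on $T_2$. Output the $\lceil d(i,j)\rceil$-th of them, counting cyclically.

Every partition is an output, since $d|_{T_1}$, $d|_{T_2}$, and $d(i,j)$ can be chosen independently. Rescaling preserves the output on $T_1$, and a transformation with respect to the output preserves it on $T_2$. ∎

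## 3 Chains of Partitions

Write $\Gamma\preceq\Gamma'$ if each cluster of $\Gamma$ lies inside a cluster of $\Gamma'$, and $\Gamma\prec\Gamma'$ if also $\Gamma\ne\Gamma'$. An *antichain* is a collection containing no pair $\Gamma\prec\Gamma'$. We will show that the range of a $T$-rich function contains chains. The first lemma, which is Kleinberg's argument applied to a chain of any length, explains why this helps.

**Lemma 3.1** *Let $\Gamma_1\preceq\dots\preceq\Gamma_q$ be partitions of $S$, and let $d_1,\dots,d_q$ be distance functions. There are a distance function $d$ and numbers $\lambda_i>0$ such that $\lambda_i d$ is a $\Gamma_i$-transformation of $d_i$ for every $i$.*

*Proof.* Choose $R>1$ so that all values of all the $d_i$ lie in $[1/R,R]$. If exactly $k$ of the partitions put $y$ and $z$ in different clusters, these are $\Gamma_1,\dots,\Gamma_k$, and we set $d(y,z)=R^{2k}$. Let $\lambda_i=R^{1-2i}$. Then $\lambda_i d\le1/R$ inside the clusters of $\Gamma_i$, and $\lambda_i d\ge R$ between them. ∎

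If $f$ satisfies Scale-Invariance and Consistency and $f(d_i)=\Gamma_i$, the lemma gives $\Gamma_i=f(d)$ for all $i$. Thus $\mathrm{Range}(f)$ is an antichain. The function $d$ constructed above is an ultrametric, so our lower bounds also hold for clustering functions defined only on metrics.

An exempt point can mark one cluster of the data by joining it. A single mark is easily overcome.

**Lemma 3.2** *On a set of at least four points, mark one cluster $C(\Pi)$ of each partition $\Pi$ into two, three, or four clusters. Then two of these partitions satisfy $\Pi\prec\Pi'$ and $C(\Pi)\subseteq C(\Pi')$.*

*Proof.* Take $\Pi_4\prec\Pi_3$ with four and three clusters. If this pair fails, then $C(\Pi_4)$ and $C(\Pi_3)$ are disjoint. Let $\Pi_2$ consist of $C(\Pi_3)$ and its complement. Its marked cluster contains $C(\Pi_3)$ or $C(\Pi_4)$. ∎

For $m$ marks we follow the same plan: we merge clusters so that the earlier marks eventually occupy every available position. We do this within a family of *admissible* partitions of $T$. The family comes with a set of integers called *levels*, and a function $g$ taking each level to the next. There are two choices, one for each theorem.

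- *The plain family.* All partitions are admissible, all positive integers are levels, and $g(t)=t+1$.

- *The balanced family with base $h\ge2$.* The levels are the powers of $h$, and $g(t)=ht$. For some level $H\le n$, we divide $T$ into $H$ *atoms* of size $\lfloor n/H\rfloor$ or $\lceil n/H\rceil$. A partition is admissible if, for some level $t\le H$, it has $t$ clusters, each a union of $H/t$ atoms.

A partition *separates* a set $Y$ if the points of $Y$ lie in distinct clusters. Both families obey the following *merging rule*. Suppose that $\Pi$ is admissible, has $s$ clusters, and separates $Y$. Let $t\le s$ be a level, and let $\varphi:Y\to\{1,\dots,t\}$ take no value more than $s/t$ times. Then there is an admissible $\Pi'\succeq\Pi$ with clusters $C_1,\dots,C_t$ such that $y\in C_{\varphi(y)}$ for all $y\in Y$. To obtain it, distribute the clusters of $\Pi$ into $t$ groups of $\lfloor s/t\rfloor$ or $\lceil s/t\rceil$ clusters, placing those that meet $Y$ first.

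For fixed $m\ge1$, define
$$D=m^2+2m+5,\qquad G_0=g,\qquad G_{j+1}(t)=G_j^{(t^D)}(t).$$
Each $G_j$ takes levels to strictly larger levels. For words $w,w'\in T^m$, write $w\equiv_\Pi w'$ if $w_i$ and $w'_i$ share a cluster of $\Pi$ for every $i$. This relation persists when $\Pi$ is coarsened.

**Theorem 3.3** *Let $m,c\ge1$ and $B=c(2m)^m$. Suppose that, for some level $t_0\ge B$, there is an admissible partition with $G_m^{(c+1)}(t_0)$ clusters. Assign to each admissible $\Pi$ a color $\chi(\Pi)\in\{1,\dots,c\}$ and a word $p(\Pi)\in T^m$. Then there are admissible partitions $\Pi\prec\Pi'$ of the same color with $p(\Pi)\equiv_{\Pi'}p(\Pi')$.*

*Proof.* Suppose there is no such pair. All partitions in this proof are admissible.

A *template* $\tau$ consists of a color and a word of length $m$ whose letters are points of $T$ or variables. Templates differing only in the names of their variables are identified. Let $P(\tau)$ be the set of points occurring in $\tau$, and let the *dimension* of $\tau$ be its number of distinct variables. At most $B$ templates have any given point set, since their words use at most $m$ points and $m$ variables. An *instance* of $\tau$ is a word obtained by substituting a point for each variable; different variables may receive the same point.

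We say that $\tau$ is *met* at $\Sigma$ if $\Sigma$ has the color of $\tau$ and $p(\Sigma)\equiv_\Sigma w$ for some instance $w$. We say that $\tau$ is *covered* at $\Pi$ if, for every instance $w$, some $\Sigma\preceq\Pi$ has the color of $\tau$ and satisfies $p(\Sigma)\equiv_\Pi w$. Our supposition implies:

> $(*)$ *A template covered at $\Pi$ is not met at any $\Pi'\succ\Pi$.*

Indeed, otherwise there would be an instance $w$ and a partition $\Sigma\preceq\Pi\prec\Pi'$, of the same color as $\Pi'$, with $p(\Sigma)\equiv_\Pi w\equiv_{\Pi'}p(\Pi')$. Then $\Sigma,\Pi'$ would be a pair of the kind we have excluded.

We prove the following for $j=0,\dots,m$ by induction.

> **Claim.** *Let $t\ge B$ be a level. Let $\Pi$ have $G_j(t)$ clusters and separate a set $Z$ with $|Z|\le t-m$. Then there are partitions $\Pi\prec\Sigma\preceq\Pi'$ and a template $\tau$ of dimension at least $j$ such that $\tau$ is met at $\Sigma$ and covered at $\Pi'$, and such that $\Pi'$ has $t$ clusters and separates $Z\cup P(\tau)$.*

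For $j=0$, apply the merging rule with an injective $\varphi$ to get $\Pi'\succ\Pi$ with $t$ clusters that separates $Z$. Extend $Z$ to a set containing exactly one representative of each cluster of $\Pi'$. Replace each letter of $p(\Pi')$ by its representative, and give this word the color $\chi(\Pi')$. The resulting template has the required properties, with $\Sigma=\Pi'$.

Now assume the Claim for some $j<m$, and let $\Pi$ have $G_{j+1}(t)$ clusters. We proceed in three steps.

*Collecting templates.* Put $M=t^{D-3}$ and $s_i=G_j^{(t^D-i)}(t)$ for $0\le i\le M$. Since $t\ge2m$ and $M\ge t$,
$$s_i\ \ge\ t^D-M\ \ge\ t^2M\ \ge\ t(t+mM).\tag{1}$$
Start with $\Pi_0=\Pi$ and $Z_0=Z$. For $i=1,\dots,M$, apply the Claim for $j$ to $\Pi_{i-1}$ and $Z_{i-1}$ at level $s_i$. This gives $\Pi_{i-1}\prec\Sigma_i\preceq\Pi_i$ and a template $\tau_i$, and we set $Z_i=Z_{i-1}\cup P(\tau_i)$. Each application is legitimate, because $\Pi_{i-1}$ has $s_{i-1}=G_j(s_i)$ clusters and separates $Z_{i-1}$, and $|Z_{i-1}|+m\le t+mM\le s_i$.

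If $i<k$, then $\tau_i$ is covered at $\Pi_i$, while $\tau_k$ is met at $\Sigma_k\succ\Pi_i$. By $(*)$, the $M$ templates are distinct.

*Finding a common generalization.* The Erdős–Rado lemma [7] states that among more than $m!(\ell-1)^m$ distinct sets of size at most $m$, there are $\ell$ whose pairwise intersections all equal one set $K$. The parts of these sets outside $K$ are disjoint, and are called *petals*. Take $\ell=t^{m+2}$. The number of distinct sets $P(\tau_i)$ is at least $M/B\ge t\ell^m\ge m!\,\ell^m$. So we can select $\ell$ templates whose point sets are distinct and have this form.

At most one petal is empty, and at most $|Z|$ petals meet $Z$. Discarding the corresponding templates leaves at least $\ell-t\ge Bt^m$. In each remaining template, replace every petal point by a new variable of its own. The results all have point set $K$, so some $t^m$ of the templates yield the same result $\tau$.

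The dimension of $\tau$ is at least $j+1$. Each of these $t^m$ templates $\tau_i$ is recovered from $\tau$ by substituting its petal points for certain variables. In particular, its instances are instances of $\tau$, so $\tau$ is met at $\Sigma_i$. Let $\Sigma$ be any one of these $\Sigma_i$.

*Covering the new template.* There are at most $t^m$ maps $\sigma$ from the variables of $\tau$ to $\{1,\dots,t\}$. Reserve a different one of our $t^m$ templates, $\tau_{i(\sigma)}$, for each $\sigma$. Define $\varphi$ injectively on $Z\cup K$, which has at most $t$ points. If $y$ is the petal point of $\tau_{i(\sigma)}$ corresponding to the variable $\xi$, set $\varphi(y)=\sigma(\xi)$. These definitions do not conflict, since the petals avoid each other and $Z\cup K$.

The domain of $\varphi$ lies in $Z_M$, which is separated by $\Pi_M$ and has at most $s_M/t$ points by (1). The merging rule gives $\Pi'\succeq\Pi_M$ with clusters $C_1,\dots,C_t$ and $y\in C_{\varphi(y)}$. It separates $Z\cup K=Z\cup P(\tau)$.

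Let $w$ be an instance of $\tau$, and define $\sigma$ so that the point substituted for each variable $\xi$ lies in $C_{\sigma(\xi)}$. For the variables that correspond to petal points of $\tau_{i(\sigma)}$, substitute those petal points instead. This produces an instance $w'$ of $\tau_{i(\sigma)}$ with $w'\equiv_{\Pi'}w$. Since $\tau_{i(\sigma)}$ is covered at $\Pi_{i(\sigma)}\preceq\Pi'$, some $\Sigma'\preceq\Pi'$ of the right color has $p(\Sigma')\equiv_{\Pi'}w'\equiv_{\Pi'}w$. Thus $\tau$ is covered at $\Pi'$, and the Claim follows.

Finally, start from a partition with $G_m^{(c+1)}(t_0)$ clusters, and apply the Claim $c+1$ times in succession with $j=m$ and $Z=\emptyset$. By $(*)$, we obtain $c+1$ distinct templates of dimension $m$. But the word of such a template consists of $m$ different variables, so there is only one of each color. This is a contradiction. ∎

**Corollary 3.4** *Let $q\ge2$, and suppose the hypothesis of Theorem 3.3 holds with $c=(q-1)(m+1)^m$. Then the range of any $T$-rich function with $m$ exempt points contains a chain $\Gamma_1\prec\dots\prec\Gamma_q$ whose restrictions to $T$ are distinct and admissible.*

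*Proof.* For each admissible $\Pi$, fix an output $\widehat\Pi$ that restricts to it. If the cluster of $x_i$ in $\widehat\Pi$ meets $T$, let $p_i(\Pi)$ be a data point in that cluster, and put $e_i=0$. Otherwise let $p_i(\Pi)=1$, and let $e_i$ be the least index of an exempt point in that cluster. Call $(e_1,\dots,e_m)$ the *shape* of $\Pi$. The *height* of $\Pi$ is the largest number of terms in a chain of chosen outputs whose coarsest member is $\widehat\Pi$.

If all heights are less than $q$, then shape and height together form a coloring with at most $c$ colors. Take $\Pi\prec\Pi'$ from Theorem 3.3. Since the shapes are equal, $\widehat\Pi$ and $\widehat{\Pi'}$ have the same clusters disjoint from $T$. Since $p(\Pi)\equiv_{\Pi'}p(\Pi')$, an exempt point attached in $\widehat\Pi$ to a cluster $C$ of $\Pi$ is attached in $\widehat{\Pi'}$ to the cluster containing $C$. Hence $\widehat\Pi\prec\widehat{\Pi'}$, contradicting the equality of heights. So some height is at least $q$. ∎

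It remains to estimate the numbers involved.

**Lemma 3.5** *Let $m\ge2$.*

*(a) $A(m+1)\ge E_m^{(2)}(1)\ge8\cdot4^{A(m)}$, and $A(m)\ge5(2m)^m\ge D$.*

*(b) In the plain family, $G_m(t)\le E_m^{(3)}(t)$ for all $t\ge D^2$. In the balanced family, $G_m(t)\le E_{m+1}^{(3)}(t)$ for all levels $t\ge\max(D^2,h)$.*

*Proof.* (a) The first assertion follows from the recursion and $E_m\ge E_2$. The bound $A(m)\ge5(2m)^m$ holds for $m=2$, and passes from $m$ to $m+1$ because
$$A(m+1)\ge8\cdot2^{(2m)^m}\ge8\cdot2^{(m+1)^2}\ge8(2m+2)^{m+1}.$$
Also $D\le(2m)^2$.

(b) For $t\ge D^2$ we have $D\log_2t\le\sqrt t\log_2t\le t$, so $t^D\le2^t$. Put $W=t^{2^t+1}$. Then $\log_2W\le E_2(t)$, and so $W\le E_2^{(2)}(t)$. In the balanced family,
$$G_1(t)=t\,h^{t^D}\le W\le E_2^{(3)}(t).$$
In the plain family, $G_1(s)=s+s^D\le s^{D+1}$ for $s\ge2$. Hence $\log_2G_2(t)\le(D+1)^{t^D}\log_2t\le W$, which gives $G_2(t)\le E_2^{(3)}(t)$.

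In either family, suppose that $G_j\le E_i^{(3)}$ throughout the stated range, for some $i\ge2$. Since $3\cdot2^t\le E_i(t)$, we get $G_{j+1}(t)\le E_i^{(3\cdot2^t)}(t)\le E_{i+1}(t)$ in that range. Both bounds follow by induction. ∎

*Proof of the lower bounds in Theorem 2.1.* Let $f$ have the three properties with $m$ exempt points, so that its range is an antichain. If $m=0$, this forces $n<2=A(0)$.

Suppose $m=1$ and $n\ge4$, and choose an output extending each partition of $T$. If a partition has at least two clusters, then $x_1$ must join one of them; otherwise its extension would refine the extension of $\{T\}$. Lemma 3.2 now gives two comparable outputs. So $m=1$ forces $n<4=A(1)$.

For $m\ge2$, use the plain family with $q=2$, $c=(m+1)^m$, and $t_0=A(m)^2$. Lemma 3.5(a) gives $\max(B,D^2)\le t_0\le E_m^{(2)}(1)$ and $3c+5\le A(m)$. By Lemma 3.5(b),
$$G_m^{(c+1)}(t_0)\le E_m^{(3c+5)}(1)<E_m^{(A(m)+1)}(1)=A(m+1).$$
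Corollary 3.4 therefore gives two comparable outputs unless $n<A(m+1)-1$.

In every case $n<A(m+1)-1$. This implies $m\ge\alpha(n)-1$, and it implies $m\ge k=\alpha(n)$ when $n=A(k)-1$. The cases $m=0$ and $m=1$ give $\mu(n)\ge\alpha(n)$ for $n\le93$. ∎

*Proof of the lower bound in Theorem 2.2(i).* Put $\varepsilon=a+b-1$, $q=\lceil2/\varepsilon\rceil$, and $h=q^2$. Let $n$ be large enough that $m=\alpha(n)-3$ satisfies $m\ge2$ and $A(m)\ge h$. Then $n\ge A(m+2)$. Suppose $f$ has the three properties with at most $m$ exempt points. By adding exempt points that are ignored and output as singletons, we may assume there are exactly $m$.

Let $c=(q-1)(m+1)^m\le A(m)^2$, and let $t_0$ be the least power of $h$ that is at least $A(m)^3$. By Lemma 3.5(a), we have $t_0\ge\max(B,D^2,h)$, and both $t_0$ and $3c+4$ are at most $A(m)^4\le E_{m+1}(1)$. With $g(t)=ht$, Lemma 3.5(b) gives
$$H:=G_m^{(c+1)}(t_0)\le E_{m+1}^{(3c+4)}(1)\le A(m+2)\le n.$$
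We may thus apply Corollary 3.4 to the balanced family with $H$ atoms. Let $\Gamma_i=f(d_i)$, for $1\le i\le q$, be the resulting chain, and take $d$ and $\lambda_i$ from Lemma 3.1.

The partition $f(\lambda_id)$ agrees with $f(d)$ on at least $an$ data points, and with $\Gamma_i$ on at least $bn$. Hence $f(d)$ agrees with $\Gamma_i$ on a set $U_i\subseteq T$ with $|U_i|\ge\varepsilon n$.

For $i<j$, the partitions $\Gamma_i$ and $\Gamma_j$ agree on $U_i\cap U_j$. So the points of $U_i\cap U_j$ in a cluster $C$ of $\Gamma_j|_T$ all belong to one cluster of $\Gamma_i|_T$. That cluster has at most $1/h$ times as many atoms as $C$, and hence at most $2|C|/h$ points. Summing over $C$ gives $|U_i\cap U_j|\le2n/h$. Therefore
$$n\ \ge\ \sum_i|U_i|-\sum_{i<j}|U_i\cap U_j|\ \ge\ q\varepsilon n-\binom q2\frac{2n}{q^2}\ >\ n,$$
a contradiction. ∎

## 4 Countdowns and Single-Linkage

We now prove that $\alpha(n)$ exempt points suffice, which gives the upper bounds in both theorems. Number the clusters of a partition of $T$ in increasing order of their least elements. When clusters are merged, the number of the cluster containing a given point cannot increase. We will place the exempt points so that passing to fewer clusters always sends one of them to a higher number.

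A *countdown* with $m$ entries, started at time $k\ge1$, is the following sequence of vectors $v(t)\in\{1,\dots,t,\infty\}^m$. It begins with $v(k)=(\infty,\dots,\infty)$. To obtain $v(t+1)$, lower the last entry of $v(t)$ that differs from $1$, and reset all later entries to $\infty$. Here $\infty$ is lowered to $t+1$, and a finite entry is lowered by one. The countdown ends when all entries are $1$. Its vectors decrease strictly in lexicographic order.

**Lemma 4.1** *The last vector of this countdown is $v(E_m(k)-1)$.*

*Proof.* With no entries, the only vector is $v(k)$. With $m+1$ entries, the first entry stays at $\infty$ while the others complete a countdown. By induction, it is lowered at time $E_m(k)$, to the value $E_m(k)$. The others then complete one more countdown for each of its values $E_m(k),\dots,1$. These $E_m(k)+1$ consecutive countdowns end at time $E_m^{(E_m(k)+1)}(k)-1=E_{m+1}(k)-1$. ∎

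**Theorem 4.2** *If $n<A(m)$, there is a clustering function with $m$ exempt points that satisfies Scale-Invariance, Consistency, and $T$-Richness. It can be computed in time polynomial in $n+m$, using only comparisons between distances.*

*Proof.* By Lemma 4.1, the countdown started at time $1$ supplies vectors $v(1),\dots,v(n)$. Given a partition $\Pi$ of $T$ with $t$ clusters, form $\widehat\Pi$ by adding each $x_i$ to cluster number $v_i(t)$, or leaving it as a singleton if $v_i(t)=\infty$. Let $\mathcal A$ consist of all the partitions $\widehat\Pi$.

We claim that $\mathcal A$ is an antichain. Suppose $\widehat\Pi\prec\widehat{\Pi'}$. Then $\Pi\prec\Pi'$, so their numbers of clusters satisfy $t>t'$. If $v_i(t)$ is finite, then cluster $v_i(t)$ of $\Pi$ is contained in cluster $v_i(t')$ of $\Pi'$, and so $v_i(t')\le v_i(t)$. The same inequality is trivial if $v_i(t)=\infty$. Thus $v(t')\le v(t)$ in every entry, although $v(t')$ is lexicographically larger. This proves the claim.

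The existence of a suitable function now follows from [9, Theorem 3.2], which minimizes a sum-of-pairs objective over $\mathcal A$. For an efficient function, we use single-linkage with a veto. Start from singletons, and scan all pairs by increasing distance, breaking ties in a fixed order. *Accept* a pair if joining the clusters of its two points leaves a partition that refines some member of $\mathcal A$, and in that case join them. Otherwise *reject* the pair.

The final partition refines some $\Gamma\in\mathcal A$. No pair inside a cluster of $\Gamma$ can have been rejected, so the output is $\Gamma$. Conversely, given $\Gamma\in\mathcal A$, let $d$ be $1$ inside its clusters and $2$ between them. The output is then a member of $\mathcal A$ refined by $\Gamma$, and so equals $\Gamma$. The range is therefore $\mathcal A$, which gives $T$-Richness. Scale-Invariance is immediate.

For Consistency, let $f(d)=\Gamma$, and let $d'$ be a $\Gamma$-transformation of $d$. Call a pair *internal* if it lies in a cluster of $\Gamma$, and *external* otherwise. The run on $d$ accepts exactly the internal pairs. We show by induction along the scan that the run on $d'$ does too. An internal pair is accepted, because the result still refines $\Gamma$. An external pair is preceded under $d'$ by every internal pair that preceded it under $d$. The current partition is thus at least as coarse as when that pair was rejected under $d$, and it is rejected again.

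Finally, consider the acceptance test. A partition of $S$ refines some $\widehat\Pi$, where $\Pi$ has $t$ clusters, exactly when two conditions hold. First, every $x_i$ with $v_i(t)=\infty$ is a singleton. Second, the other clusters can be given labels from $\{1,\dots,t\}$ so that:

- the cluster of each remaining $x_i$ has label $v_i(t)$; and
- when the clusters meeting $T$ are read in order of their least data points, all $t$ labels occur, and their first occurrences are in increasing order.

A dynamic program decides this by recording the number of clusters read and the largest label used. We run it for each $t\le n$. ∎

## 5 Relaxing the Properties Further

Theorem 2.1 keeps the exempt points fixed. We might also tolerate a few errors whose location depends on the partition being sought. Say that $f$ is *$T$-rich up to $r$ errors* if every partition of $T$ agrees with some output on at least $n-r$ data points. The next result settles all constant values of $m$ and $r$.

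**Theorem 5.1** *Fix $m,r\ge0$, and let $n$ be sufficiently large. With $m$ exempt points, Scale-Invariance and Consistency are compatible with $T$-Richness up to $r$ errors if and only if $r\ge1$ and $m+r\ge2$.*

*Proof.* By Kleinberg's characterization, the question is whether a suitable antichain exists. Theorem 2.1 excludes $r=0$.

For $m=r=1$, take all partitions in which the cluster of $x_1$ is a pair $\{x_1,j\}$ and the other points form $\min(j,n-1)$ clusters. Two comparable members have the same $j$, hence the same number of clusters, and so are equal. Given a partition of $T$ with $j$ clusters, remove the point $j$ from its cluster and pair it with $x_1$. If that point was not a singleton, or if $j=n$, this gives a member with at most one error. Otherwise no error has been made yet, and the other points form $j-1<n-1$ clusters. Splitting one point off a non-singleton cluster among these gives a member with one error.

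Treating a data point as exempt now handles $m=0$, $r=2$. Increasing $m$ or $r$ preserves compatibility.

It remains to exclude $m=0$, $r=1$. Let $n\ge8$, and suppose a suitable antichain exists. Let $\Gamma^+$ and $\Gamma^-$ be members within one error of the one-cluster partition and of the partition into singletons, respectively. They are distinct, and hence incomparable. After renumbering, we must have $\Gamma^+=\{\{1\},T\setminus\{1\}\}$, with $\{1,2\}$ the only non-singleton cluster of $\Gamma^-$.

For a partition $\Pi$ of $\{3,\dots,n\}$ into two, three, or four clusters, choose a member $\Gamma$ within one error of $\Pi\cup\{\{1,2\}\}$. It has at most six clusters, so it differs from $\Gamma^-$. It must then separate $1$ from $2$, or else $\Gamma^-\prec\Gamma$. The error is therefore at $1$ or $2$, so $\Gamma$ induces $\Pi$ and differs from $\Gamma^+$. The point $1$ cannot be a singleton, or else $\Gamma\prec\Gamma^+$. It follows that $\Gamma$ is obtained from $\Pi$ by adding $1$ to some cluster and making $2$ a singleton. Lemma 3.2 now gives two comparable members, a contradiction. ∎

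We can also try the weaker forms of Consistency for which impossibility is known when $m=0$. *Refinement-Consistency* [9] requires only $f(d')\preceq f(d)$. *Outer* and *Inner Consistency* [2] consider only transformations that leave fixed the distances inside clusters, or between clusters, respectively. A single exempt point makes each of these compatible with Scale-Invariance and $T$-Richness.

For the first two, output the components formed by the pairs at minimum distance, as in [9]. No pair between clusters can attain the minimum after a transformation, and an outer transformation leaves the set of minimum pairs unchanged. Every partition other than the one into singletons is an output. For Inner Consistency, let $\beta$ be the least number such that the pairs at distance at most $\beta$ connect $S$, and output the components formed by the pairs at distance less than $\beta$. An inner transformation changes neither $\beta$ nor these components, and every partition with at least two clusters is an output. Both functions are scale-invariant, and both are $T$-rich when $m=1$.

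We leave open which of its two possible values $\mu(n)$ takes for general $n$, and the boundary case $a+b=1$ of Theorem 2.2.

## References

[1] M. Ackerman, S. Ben-David, "Measures of clustering quality: A working set of axioms for clustering," *Proc. NIPS*, 2008.

[2] M. Ackerman, S. Ben-David, D. Loker, "Towards property-based classification of clustering paradigms," *Proc. NIPS*, 2010.

[3] M. Ackerman, J. Moore, "When is clustering perturbation robust?" arXiv:1601.05900, 2016.

[4] J. M. Berger, "A note on error detection codes for asymmetric channels," *Information and Control* 4(1961).

[5] G. Carlsson, F. Mémoli, "Characterization, stability and convergence of hierarchical clustering methods," *Journal of Machine Learning Research* 11(2010).

[6] V. Cohen-Addad, V. Kanade, F. Mallmann-Trenn, "Clustering redemption: Beyond the impossibility of Kleinberg's axioms," *Proc. NeurIPS*, 2018.

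[7] P. Erdős, R. Rado, "Intersection theorems for systems of sets," *Journal of the London Mathematical Society* 35(1960).

[8] D. Figueira, S. Figueira, S. Schmitz, Ph. Schnoebelen, "Ackermannian and primitive-recursive bounds with Dickson's Lemma," *Proc. LICS*, 2011.

[9] J. Kleinberg, "An impossibility theorem for clustering," *Proc. NIPS*, 2002.

[10] M. A. Kłopotek, R. A. Kłopotek, "How to overcome richness axiom fallacy," arXiv:2210.15507, 2022.

[11] D. Kuroda, M. Dreveton, M. Grossglauser, P. Thiran, "Hierarchical clustering can jointly satisfy richness, consistency, and scale invariance," arXiv:2609.11173, 2026.

[12] A. Razborov, "Lower bounds on the monotone complexity of some Boolean functions," *Soviet Mathematics Doklady* 31(1985).

[13] F. Strazzeri, R. J. Sánchez-García, "Possibility results for graph clustering: A novel consistency axiom," *Pattern Recognition* 128(2022).

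[14] R. B. Zadeh, S. Ben-David, "A uniqueness theorem for clustering," *Proc. UAI*, 2009.
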